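\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\title{\bf The Limits of Diversification in a Dynamic Factor Model when Delisting Depends on Past Returns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large portfolios are built from individual stocks, which leave the market for reasons connected with their own returns. We determine what this costs in the dynamic factor model of Guo, Box and Zhang. There are $n$ days and $p\ge n$ assets. The loadings are H\"older functions, of order $s>1$, of an index of the lagged factors. The daily probability of delisting is an unknown function of the past, with root mean square $O(1/n)$. Either the index is known, or $s\ge2$ and it is identified by the average return of the survivors. Write $N=n^{2s/(2s+1)}$.

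Suppose that the idiosyncratic variances are constant in time and that the returns of all delisted stocks are on record. Under regularity conditions, the minimax excess variance of an estimated minimum variance portfolio, at a given state of the factors, has order $p^{-2/3}N^{-1}+N^{-3}$, up to a factor $N^\eta$ in the second term for arbitrary $\eta>0$. The oracle can therefore be matched with up to about $N^3$ assets and, in the worst case, no more. If only the survivors are on record, the order is $(n\sqrt p)^{-2s/(2s+1)}+n^{-2s/(s+1)}$, and the limit falls to $n^{2s/(s+1)}$ assets. Over a wider class of errors, which includes GARCH processes with bounded fourth moments, the same two limits govern the order of the smallest attainable variance.

\vspace{0.2in}
{\small\bf SHORT TITLE}: Diversification under Delisting.
\end{abstract}

\section{Introduction}
\label{intro}

Portfolio allocation is a main reason for estimating high dimensional covariance matrices. When $p$ assets follow a factor model, a portfolio with no exposure to the factors can have variance of order $1/p$. To match it, an estimated portfolio must reduce its exposure to $o(p^{-1/2})$, although each individual loading is known far less accurately.

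Much is known about this problem for a fixed list of assets. See Fan, Fan and Lv (2008) and Ding, Li and Zheng (2021) for portfolios based on factor models, and Fan, Wu, Yang and Zhong (2024) for time-varying loadings. Goldberg, Papanicolaou and Shkolnik (2022) and Gurdogan and Shkolnik (2024) correct the bias caused by noisy loadings. Chang, Ding, Shi and Zhang (2026) attain the oracle risk with $p$ much larger than the sample size.

Guo, Box and Zhang (2017) let the loadings respond to the previous day's factors:
\begin{equation}
y_{kt}=g_k(X_{t-1}^\T\beta)+a_k(X_{t-1}^\T\beta)^\T X_t+\epsilon_{kt}
=\theta_k(X_{t-1}^\T\beta)^\T W_t+\epsilon_{kt},\qquad k=1,\dots,p.
\label{model}
\end{equation}
Here $X_t\in\mathbb R^q$ is observed, $q$ is fixed, $\|\beta\|=1$, $W_t=(1,X_t^\T)^\T$ and $\theta_k=(g_k,a_k^\T)^\T$. Their theory lets $p$ diverge and finds a benefit in its doing so. Their application uses only 49 industry portfolios, partly to escape survivorship bias. A large $p$ requires individual stocks, and then the list of assets is itself an outcome of the returns.

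The distortions caused by survival are well documented (Brown, Goetzmann, Ibbotson and Ross, 1992; Shumway, 1997; Carhart, Carpenter, Lynch and Musto, 2002). The usual remedy is a database that retains the dead assets. Gagliardini, Ossola and Scaillet (2016) treat large unbalanced panels of stocks in which missingness is unrelated to the errors. Attrition that depends on outcomes goes back to Hausman and Wise (1979), and Czarnowske and Stammann (2026) allow for it in fixed effects inference. Ma, Verchand, Berrett, Wang and Samworth (2024) obtain minimax rates for means and regression coefficients when data are missing not at random. These works do not determine how far an investor can diversify under delisting, or whether the usual remedy is a complete one.

To pose these questions, let $A_t$ be the set of assets listed on day $t$, with
$$\{1,\dots,p\}=A_1\supseteq A_2\supseteq\dots\supseteq A_{n+1}=:A .$$
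Asset $k$ {\it exits on day $t$} if $k\in A_t\setminus A_{t+1}$. Its probability of doing so may depend on the whole past, including the return of day $t$, through an unknown rule that differs between assets. We assume that this probability has root mean square at most $\kappa/n$, so that a constant fraction of the assets can disappear during the sample. We consider two databases, both containing $X_0,\dots,X_n$:
\begin{itemize}
\item The {\it full record} contains all the sets $A_t$, and $y_{kt}$ for $k\in A_t$, $t\le n$.
\item The {\it survivors' record} contains $A$, and $y_{kt}$ for $k\in A$, $t\le n$.
\end{itemize}

We condition on today's state $X_n=x$ and put $z_0=x^\T\beta$. Let $\Phi$ have rows $a_k(z_0)^\T$, $k\in A$. The conditional covariance matrix of tomorrow's returns is
$$
\Sigma=\Phi\Sigma_x\Phi^\T+\Sigma_0,\qquad \Sigma_0=\mathrm{diag}(\sigma^2_{k,n+1}:k\in A),
$$
where $\Sigma_x$ and $\sigma^2_{k,n+1}$ are the conditional covariance matrix of $X_{n+1}$ and the conditional variance of $\epsilon_{k,n+1}$. A portfolio is a vector $w\in\mathbb R^A$ whose entries sum to one; short sales are allowed. Its variance and its excess over the oracle are
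$$
V(w)=w^\T\Sigma w,\qquad R(w)=V(w)-V^*,\qquad V^*=\min_wV(w).
$$
The oracle also trades only the survivors.

Put
$$h=n^{-1/(2s+1)},\qquad N=nh=h^{-2s},$$
so that $N$ is the effective number of days for estimating one loading of smoothness $s$. The table gives the order of the relative loss $R/V^*$ for $s>1$, $p\ge n$, a known index and constant idiosyncratic variances. Its last two rows are minimax rates, up to the factor $N^\eta$ mentioned in the abstract. They also hold for an unknown, identified index when $s\ge2$. The first row is an upper bound, given for comparison.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l|l}
\hline\hline
 & relative loss & feasible $p$ up to & $s=2$\\ \hline
no delisting & $p^{1/(2s+1)}/N+p\,n^{-2s}$ & $n^{2s}$ & $n^4$\\
full record & $p^{1/3}/N+p/N^3$ & $N^3$ & $n^{12/5}$\\
survivors' record & $p^{(s+1)/(2s+1)}/N+p\,n^{-2s/(s+1)}$ & $n^{2s/(s+1)}$ & $n^{4/3}$\\
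\hline\hline
\end{tabular}
\end{center}
Thus the dead stocks are worth a power of $n$ in the number of assets that can be used, but they do not undo the effect of delisting.

The reason is that exits make the average estimation error of the listed assets drift. This error is a function of the state, and each day reveals it at one state only. Its coarse features drift quickly and must be learnt from recent days, while its fine features need a long history. Our main technical result, Lemma C.1, shows that these requirements can be met together from the states that happen to occur.

Several of our tools are borrowed. Using loadings estimated on other days as instruments follows Jegadeesh, Noh, Pukthuanthong, Roll and Wang (2019). Choosing linear weights to balance worst-case bias and noise follows Donoho (1994). The proof of Lemma C.1 combines the sparse tensor approximation of Smolyak (1963) with repeated Monte Carlo correction in the spirit of Halton (1962). The lower bound for the survivors' record uses selection to make two observed densities agree, as in Ma {\it et al.} (2024); here the selection has to be carried out day by day.

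Section \ref{est} describes the estimation procedure, Section \ref{wts} the choice of its weights, and Section \ref{port} the resulting portfolios. The theorems are stated in Section \ref{asy}. Conditions and proofs are in the appendix.

\section{Estimation procedure}
\label{est}

The procedure uses $n$, $p$, $s$ and the constant $L$ of Appendix A. It uses no knowledge of the exit rules. Let $\ell=\lceil s\rceil-1$ and
$$
\|f\|_{C^s}=\max_{j\le\ell}\sup_z\|f^{(j)}(z)\|+\sup_{z\ne z'}\frac{\|f^{(\ell)}(z)-f^{(\ell)}(z')\|}{|z-z'|^{s-\ell}} .
$$
Components of vectors in $\mathbb R^{q+1}$ are numbered $0,\dots,q$, and $\e=(1,0,\dots,0)^\T$. A {\it polynomial} means a map $\mathbb R^q\to\mathbb R^{q+1}$ of total degree at most $\ell$.

\subsection{Estimation of $\beta$}

If $\beta$ is known, set $b=\beta$ and $\delta=n^{-2}$. Otherwise let $m_\beta=\lceil n^{1/(s+1)}\rceil$, and let $(\hat\beta,\hat f)$ minimise
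\begin{equation}
\sum_{t=n-m_\beta}^{n-1}\Big|\frac1p\sum_{k\in A}y_{kt}-f(X_{t-1}^\T\beta')^\T W_t\Big|
\quad\text{over }\|\beta'\|=1,\ \|f\|_{C^s}\le L .
\label{lad}
\end{equation}
Set $\delta=(p^{-1/2}+n^{-s/(s+1)})\log n$. Let $b$ be the point nearest to $\hat\beta$ in a fixed maximal $\delta/2$-separated subset of the unit sphere. This rounding is Le Cam's device for reusing the data.

Complete $b$ to an orthonormal basis $b,b_2,\dots,b_q$ by a fixed rule, and define the box
$$
\CC(u)=\{x':|b^\T(x'-x)|\le u/2,\ |b_j^\T(x'-x)|\le (2qL)^{-1}\text{ for }j\ge2\}.
$$

\subsection{Estimation of the individual loadings}

Let $n_1=\lfloor n/2\rfloor$. For each asset, let $\tilde\theta_k$ be the polynomial minimising
$$
\sum_{t\le n_1}1\{X_{t-1}\in\CC(h)\}\,\{y_{kt}-\tilde\theta_k(X_{t-1})^\T W_t\}^2 .
$$
Write $\tilde\theta_k=(\tilde g_k,\tilde a_k^\T)^\T$. Let $\hat\sigma_k^2$ be the mean squared residual of this fit, and let $1/v_k$ be the point of $[1/L,L]$ nearest to $\hat\sigma^2_k$. Put
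$$
\phi_k=(1,a_k(z_0)^\T)^\T,\qquad \tilde\phi_k=(1,\tilde a_k(x)^\T)^\T,\qquad c_k=v_k\tilde\phi_k .
$$
These fits are needed only for assets whose first $n_1$ returns are on record.

\subsection{Estimation of the aggregate errors}

Let $e_k(x')=\theta_k(\beta^\T x')-\tilde\theta_k(x')$ for $x'\in\CC(h)$. The exposure of our portfolio depends on these errors only through
$$
F_i=\frac1p\sum_{k\in A}e_{k,i}(x)\,c_k,\qquad i=1,\dots,q .
$$
Let $T=\{n_1+1,\dots,n-1\}$ and $r_{kt}=y_{kt}-\tilde\theta_k(X_{t-1})^\T W_t$. From the full record and the survivors' record we estimate $F_i$ by, respectively,
\begin{equation}
\hat F_i^{\rm F}=\sum_{t\in T}\omega_t\,\frac1p\sum_{k\in A_t}r_{kt}c_k
\qquad\text{and}\qquad
\hat F_i^{\rm S}=\sum_{t\in T}\omega_t\,\frac1p\sum_{k\in A}r_{kt}c_k .
\label{Fhat}
\end{equation}
The weights $\omega_t$ depend on $i$ and on the record, and vanish unless $X_{t-1}\in\CC(h)$.

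\section{Selection of the weights}
\label{wts}

{\bf Full record.} Let $J$ be the largest integer with $h2^{-J}\ge\delta$. Cut $\CC(h)$, perpendicularly to $b$, into $2^j$ disjoint slabs of equal width. Let $P_j$ be the orthogonal projection, under Lebesgue measure, onto functions that are polynomial on each slab. For continuous $e:\CC(h)\to\mathbb R^{q+1}$ define the norm
$$
[e]=\|e\|_\infty+\max_{0\le j\le J}2^{js}\|e-P_je\|_\infty .
$$
Let $\mathcal U$ be the set of sequences $f=(f_t)_{n_1<t\le n+1}$ of such functions with $[f_{n_1+1}]\le n$ and $[f_t-f_{t-1}]\le1$. We choose $\omega$ to minimise the convex function
\begin{equation}
\K(\omega)=\frac{h^s}{n}B(\omega)+\frac{\|\omega\|}{\sqrt p},\qquad
B(\omega)=\sup_{f\in\mathcal U}\Big|f_{n+1,i}(x)-\sum_{t\in T}\omega_tW_t^\T f_t(X_{t-1})\Big| .
\label{crit}
\end{equation}
Given $b$, this criterion depends only on the factors.

\medskip\noindent
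{\bf Survivors' record.} For a constant $K\ge1$ set
\begin{equation}
u=\max\{(n\sqrt p)^{-1/(2s+1)},\ n^{-1/(s+1)}\},\qquad m=\lceil Kn^2u^{2s+1}\rceil .
\label{um}
\end{equation}
Consider the least squares fit of a daily series by $P(X_{t-1})^\T W_t$, with $P$ a polynomial, on those of the last $m$ days of $T$ for which $X_{t-1}\in\CC(u)$. Component $i$ of the fitted $P(x)$ is linear in the series, and we take $\omega$ to be its vector of coefficients.

\section{Portfolio allocation}
\label{port}

Let $M=p^{-1}\sum_{k\in A}\phi_kc_k^\T$. The weights $p^{-1}c_k^\T M^{-1}\e$ sum to one and have no factor exposure. We therefore define
\begin{equation}
\hat M=\frac1p\sum_{k\in A}\tilde\phi_kc_k^\T+(0,\hat F_1,\dots,\hat F_q)^\T,
\qquad \hat w_k=\frac1p\,c_k^\T\hat M^{-1}\e,\quad k\in A .
\label{what}
\end{equation}
The top rows of $\hat M$ and $M$ agree, so $\hat w$ sums to one exactly. We write $\hat w^{\rm F}$ and $\hat w^{\rm S}$ for the portfolios obtained from the two estimators in (\ref{Fhat}). If a matrix to be inverted is singular, equal weights are used.

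\section{Asymptotic properties}
\label{asy}

Define
$$
\rho_{\rm F}=p^{-2/3}N^{-1}+N^{-3},\qquad
\rho_{\rm S}=(n\sqrt p)^{-2s/(2s+1)}+n^{-2s/(s+1)} .
$$
No upper bound is placed on $p$ in what follows.

\bigskip\noindent
{\bf Theorem 1.} {\it Let $s>1$ and assume (A1)--(A5) of Appendix A. Suppose that either $\beta$ is known, or $s\ge2$ and (B2) holds. For all $\alpha,\eta>0$ there are $C$, $K$ and $n_0$, depending only on $(\alpha,\eta,s,q,L)$, such that for $p\ge n\ge n_0$ the following hold with probability at least $1-\alpha$.
\begin{description}
\item{(I)} $\quad V(\hat w^{\rm F})\le C(p^{-1}+N^{-3+\eta})\quad$ and $\quad V(\hat w^{\rm S})\le C(p^{-1}+n^{-2s/(s+1)})$.
\item{(II)} If the idiosyncratic variances are also constant in time, as in (B1), then
$$
R(\hat w^{\rm F})\le C(p^{-2/3}N^{-1}+N^{-3+\eta})\qquad\text{and}\qquad R(\hat w^{\rm S})\le C\rho_{\rm S}.
$$
\end{description}}

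The next theorem shows that no method does essentially better.

\bigskip\noindent
{\bf Theorem 2.} {\it Fix $s>1$, $x\in\mathbb R^q$, a unit vector $\beta$ and $0<\kappa\le1/4$, and let $L$ be sufficiently large. There are $c>0$ and $n_0$ with the following property for all $p\ge n\ge n_0$. Let $\mathcal M$ be the set of models with this $\beta$ and independent $N(0,1)$ errors that satisfy (A1)--(A5), (B1) and (B2).
\begin{description}
\item{(I)} Every portfolio $w$ computed from the full record satisfies $\sup_{\mathcal M}P\{R(w)\ge c\rho_{\rm F}\}\ge1/4$.
\item{(II)} Every portfolio $w$ computed from the survivors' record satisfies $\sup_{\mathcal M}P\{R(w)\ge c\rho_{\rm S}\}\ge1/4$.
\end{description}}

\noindent
{\bf Remark 1.} Under (A5) and (B1), $V^*$ has order $1/p$ by Lemma B.1. With the full record, therefore, $V(\hat w^{\rm F})/V^*\to1$ in probability if $p\le N^{3-\eta}$ for some $\eta>0$. Throughout that range, $p^{1/3}/N$ is the exact minimax order of the relative loss. No rule has $V/V^*\to1$ uniformly if $p/N^3$ stays away from zero. With the survivors' record, such a rule exists if and only if $p=o(n^{2s/(s+1)})$. Since $V^*\ge1/p$ in $\mathcal M$, Theorem 2 also shows that Theorem 1(I) is sharp, apart from $N^\eta$.

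\medskip\noindent
{\bf Remark 2.} These limits are caused by delisting. Suppose that $\kappa=0$, $\beta$ is known and (B1) holds. Replace (\ref{um}) by $m=\lfloor n/4\rfloor$ and $u=\max\{(np)^{-1/(2s+1)},K/n\}$. Then (\ref{Sbound}) and (\ref{transfer}) below give $R(\hat w^{\rm S})\le C\{(np)^{-2s/(2s+1)}+n^{-2s}\}$ with probability at least $1-\alpha$. This is the first row of the table, and $n^{2s}$ exceeds $N^3$ by a power of $n$ for every $s>1$.

\medskip\noindent
{\bf Remark 3.} We have not determined whether the factor $N^\eta$ can be removed. Under GARCH errors we obtain the order of the variance, but do not claim to match an oracle that times idiosyncratic volatility. Condition (A4) bounds exit probabilities in mean square, so it excludes a rule that delists with certainty on an event of probability of order $1/n$. The lower bounds are worst-case statements at a given state $x$, and the exit rules that produce them are adapted to $x$.

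\begin{center}{\bf\large APPENDIX}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Appendix A: Regularity conditions}

The functions $\theta_k$ are not random, and $L\ge1$ is a constant. Let $\mathbb B$ be the ball of radius $1/L$ about $x$. The errors $\epsilon_t=(\epsilon_{kt})_{k\le p}$, and hence the returns, are defined for all assets, whether or not they are still observed.

\begin{description}
\item{Assumption A1.} $X_n=x$ and $\|X_t\|\le L$ for $t\le n$. For $0\le t<n$, the conditional density of $X_t$ given its predecessors is at most $L$ everywhere and at least $1/L$ on $\mathbb B$. The eigenvalues of $\Sigma_x$ lie in $[1/L,L]$.

\item{Assumption A2.} $p^{-1}\sum_{k}\|\theta_k\|_{C^s}^4\le L^4$.

\item{Assumption A3.} There is a filtration with $\F_0=\sigma(X_0,\dots,X_n)$ such that $\epsilon_t$ and $A_{t+1}$ are $\F_t$-measurable. For $t\le n+1$,
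$$E(\epsilon_t|\F_{t-1})=0,\qquad \mathrm{cov}(\epsilon_t|\F_{t-1})=\mathrm{diag}(\sigma^2_{kt}),\qquad E(\epsilon_{kt}^4|\F_0)\le L .$$

\item{Assumption A4.} For some $0\le\kappa\le1/4$, the probabilities $\pi_{kt}=P(k\text{ exits on day }t\,|\,\F_{t-1},\epsilon_t)$ satisfy $E(\pi_{kt}^2|\F_0)\le\lambda^2$, where $\lambda=\kappa/n$.

\item{Assumption A5.} With probability at least $1-1/n$, $\ \lambda_{\min}(p^{-1}\sum_{k\in A}\phi_k\phi_k^\T)\ge1/L$.
\end{description}

The following two conditions are used only where stated.

\begin{description}
\item{Assumption B1.} $\sigma_{kt}^2=\sigma_k^2$ for unknown constants $\sigma_k^2\in[1/L,L]$.
\item{Assumption B2.} With probability at least $1-1/n$, $\ \|p^{-1}\sum_{k\in A}\theta_k'(z_0)\|\ge1/L$.
\end{description}

The density bounds in (A1) hold for a stationary Markov chain, conditioned on $X_n=x$, whose transition density lies between two positive constants on a compact state space with $x$ in its interior. Indeed, all its multi-step densities lie between the same constants, and Bayes' formula applies. Condition (A3) covers GARCH errors that are independent of the factors and have bounded fourth moments. It also says that exits do not anticipate future errors. Condition (A5) says that the factors are pervasive among the survivors and can be hedged.

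\section*{Appendix B: Preliminary lemmas}

Throughout, $n$ is large, and $c,C$ denote positive constants that do not depend on $n$, $p$ or the model. The symbol $O_P$ is uniform in the same sense. Write $L_k=1+\|\theta_k\|_{C^s}$, $E_0=E(\cdot|\F_0)$ and $\|Z\|_{(r)}=(E_0\|Z\|^r)^{1/r}$. Let $I_{kt}$ be the indicator that $k$ exits on day $t$.

If $Z$ is $\sigma(\F_{t-1},\epsilon_t)$-measurable, (A4) and the Cauchy--Schwarz inequality give
\begin{equation}
E_0(I_{kt}\|Z\|)=E_0(\pi_{kt}\|Z\|)\le\lambda\|Z\|_{(2)} .
\label{exit}
\end{equation}
For martingale differences $Z_t$, the inequality of Burkholder (1973) states that $E(\sum Z_t)^4\le CE(\sum Z_t^2)^2$. Hence, for $\F_0$-measurable weights,
\begin{equation}
\Big\|\sum_t\omega_t\epsilon_{kt}\Big\|_{(4)}\le C\|\omega\| .
\label{burk}
\end{equation}
We shall also use the identity
\begin{equation}
1\{k\in A\}\sum_t\omega_t\epsilon_{kt}
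=\sum_t1\{k\in A_t\}\omega_t\epsilon_{kt}-\sum_{t'\le n}I_{kt'}\sum_{t\le t'}\omega_t\epsilon_{kt}.
\label{stop}
\end{equation}

Under (B1), put $c_k^0=\sigma_k^{-2}\phi_k$, $M_0=p^{-1}\sum_{k\in A}\phi_k(c_k^0)^\T$ and $w_k^0=p^{-1}(c_k^0)^\T M_0^{-1}\e$.

\medskip\noindent
{\bf Lemma B.1.} Assume (B1). On the event in (A5), $(Lp)^{-1}\le V^*\le L^2/p$, and every portfolio satisfies
$$
c\|\Phi^\T w\|^2-Cp^{-2}\le R(w)\le C(\|\Phi^\T w\|^2+\|w-w^0\|^2+p^{-2}).
$$

\noindent
{\bf Proof of Lemma B.1.} We have $\|M_0^{-1}\|\le L^2$ and $\sum_kw_k^0\phi_k=\e$. Thus $w^0$ is a portfolio without exposure, and $V(w^0)=\e^\T M_0^{-1}\e/p\le L^2/p$. Also $V(w)\ge\|w\|^2/L\ge(Lp)^{-1}$. With $\xi=\Phi^\T w$,
$$
V(w)-V(w^0)=\xi^\T\Sigma_x\xi+(w-w^0)^\T\Sigma_0(w-w^0)+\frac2p\,(0,\xi^\T)M_0^{-1}\e .
$$
The last term is at most $\|\xi\|^2/(2L)+2L^5p^{-2}$ in absolute value. Hence $0\le V(w^0)-V^*\le Cp^{-2}$, and both bounds follow. \hfill$\square$

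\medskip\noindent
{\bf Lemma B.2.} If $s\ge2$ and (B2) holds, then $\min_\pm\|\hat\beta\pm\beta\|=O_P(p^{-1/2}+n^{-s/(s+1)})$.

\medskip\noindent
{\bf Proof of Lemma B.2.} Write $m=m_\beta$, and let sums over $t$ run over the days in (\ref{lad}). Consider triples $(\beta',f,\theta)$ with $\|\beta'\|=1$, $\|f\|_{C^s}\le L$, $\|\theta\|_{C^s}\le L$ and $\|\theta'(z_0)\|\ge1/L$. For each, put $D(x')=f(x'^\T\beta')-\theta(x'^\T\beta)$, and let $\vartheta$ be the sine of the angle between $\beta'$ and $\beta$.

Suppose that $\vartheta>0$. Some component of $\theta'$ has absolute value at least $c$ on an interval of fixed length about $z_0$. Take the unit vector orthogonal to $\beta'$ whose inner product with $\beta$ is $\vartheta$, and a small fixed ball about $x$. Along each chord in that direction, the corresponding component of $D$ is monotone, with slope at least $c\vartheta$ in absolute value. By Fubini's theorem, $\|D\|\ge c\vartheta$ on half of the ball. It follows from (A1) that
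$$P\{|D(X_{t-1})^\T W_t|\ge c\vartheta\mid X_0,\dots,X_{t-2}\}\ge c .$$
Comparison with a binomial variable on alternate days gives $m^{-1}\sum_t|D(X_{t-1})^\T W_t|\ge c\vartheta$, except with probability $e^{-cm}$.

The triples, with functions restricted to $[-L,L]$, have a uniform $\varrho$-net of size $\exp(C\varrho^{-1/s})$ (Kolmogorov and Tikhomirov, 1959). Take $\varrho=(C_1/m)^s$ with $C_1$ large. With probability tending to one,
\begin{equation}
\frac1m\sum_t|D(X_{t-1})^\T W_t|\ge c\vartheta-Cm^{-s}\quad\text{for all triples.}
\label{ball}
\end{equation}

Now let $\bar\theta=p^{-1}\sum_{k\in A}\theta_k$ and $\bar\epsilon_t=p^{-1}\sum_{k\in A}\epsilon_{kt}$. On the event in (B2), $(\hat\beta,\hat f,\bar\theta)$ is one of the triples. Since $(\beta,\bar\theta)$ is feasible in (\ref{lad}), the left side of (\ref{ball}) is then at most $2m^{-1}\sum_t|\bar\epsilon_t|$. By (\ref{stop}), (A3) and (\ref{exit}), $E|\bar\epsilon_t|\le C(p^{-1/2}+m/n)$. Thus $\vartheta=O_P(p^{-1/2}+m/n+m^{-s})$. \hfill$\square$

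\medskip
By Lemma B.2, $\min_\pm\|b\pm\beta\|\le\delta$ with probability tending to one. Only a bounded number of points of the separated set have this property. By a union bound, {\it it suffices to prove Theorem 1 for a non-random $b$ with $\min_\pm\|b\pm\beta\|\le\delta$}. We assume this until Appendix D.

On a slab of width $u\ge\delta$ in $\CC(h)$, the index $\beta^\T x'$ varies by at most $Cu$. Taylor's theorem gives
\begin{equation}
\inf_{P\text{ polynomial}}\ \sup_{x'\text{ in the slab}}\|\theta_k(\beta^\T x')-P(x')\|\le CL_ku^s .
\label{taylor}
\end{equation}
The value $u$ in (\ref{um}) satisfies $\delta\le u\le h$, and the value $m$ there is $o(n)$.

Identify $\CC(u)$ with $[0,1]^q$ by an affine map. Let $\psi_t$ list the products of the components of $W_t$ with the monomials of degree at most $\ell$ in the rescaled $X_{t-1}$. Set $\psi_t=0$ if $X_{t-1}\notin\CC(u)$.

\medskip\noindent
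{\bf Lemma B.3.} Let $0<u\le h$.
\begin{description}
\item{(i)} On an enlarged probability space there are marks $\iota_t\in\{0,1\}$, for even $t$ with $2\le t<n$, such that the triples $(\iota_t,\iota_tX_{t-1},\iota_tX_t)$ are i.i.d. Moreover $P(\iota_t=1)=c_*u$ for a constant $c_*>0$, and given $\iota_t=1$ the pair $(X_{t-1},X_t)$ is uniform on $\CC(u)\times\mathbb B$.
\item{(ii)} Take $m$ consecutive days in $\{1,\dots,n-1\}$. With probability at least $1-C/(mu)$, at most $Cmu$ of them have $X_{t-1}\in\CC(u)$, and $\lambda_{\min}(\sum_t\psi_t\psi_t^\T)\ge cmu$.
\end{description}

\noindent
{\bf Proof of Lemma B.3.} (i) This is the splitting construction (Nummelin, 1978). Given the earlier factors, the pair has a density $d\ge L^{-2}$ on $\CC(u)\times\mathbb B$. When it falls in this set, mark it with probability $L^{-2}/d$, using fresh randomness. The conditional law of the triple given the past is then the stated one, which does not depend on the past.

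(ii) The number of visits is stochastically dominated by a binomial variable with mean $Cmu$. The Gram matrix dominates its part over the marked days. That part is a sum of bounded i.i.d.\ matrices, with mean at least $cmu$ times the identity and entrywise variances at most $Cmu$. Apply Chebyshev's inequality to both. \hfill$\square$

\medskip
Let $\mathcal H\in\F_0$ be the event in Lemma B.3(ii) for $u=h$ and the first $n_1$ days. Then $P(\mathcal H)\to1$.

\medskip\noindent
{\bf Lemma B.4.} On $\mathcal H$, $\ \|[e_k]\|_{(4)}\le CL_kh^s$ and $\|c_k\|_{(4)}\le CL_k$. Under (B1), also $\|c_k-c_k^0\|_{(2)}\le CL_k^2h^s$.

\medskip\noindent
{\bf Proof of Lemma B.4.} On $\mathcal H$, the coefficients of $\tilde\theta_k$ in the rescaled basis are linear in $N_*\asymp N$ returns, with weights $O(1/N)$. The fit reproduces polynomials. Thus (\ref{taylor}) bounds its bias by $CL_kh^s$, and (\ref{burk}) bounds its noise by $CN^{-1/2}=Ch^s$. Each $P_j$ is bounded in the supremum norm, uniformly in $j$, and fixes polynomials. Hence (\ref{taylor}) gives $\|e_k-P_je_k\|_\infty\le CL_kh^s2^{-js}$ for $j\le J$. This proves the first two bounds.

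Let $\varepsilon$ be the vector of the $N_*$ errors used in the fit, and let $H$ be the hat matrix. Then
$$
|v_k-\sigma_k^{-2}|\le C|\hat\sigma_k-\sigma_k|
\le C\Big(L_kh^s+N_*^{-1/2}\|H\varepsilon\|+\big|N_*^{-1}\|\varepsilon\|^2-\sigma_k^2\big|\Big).
$$
Under (B1), $E_0\|H\varepsilon\|^2\le C$, and the variables $\epsilon_{kt}^2-\sigma_k^2$ are martingale differences with bounded variances. So $\|v_k-\sigma_k^{-2}\|_{(2)}\le CL_kh^s$. Finally, $c_k-c_k^0=v_k(\tilde\phi_k-\phi_k)+(v_k-\sigma_k^{-2})\phi_k$. \hfill$\square$

\section*{Appendix C: Proof of Theorem 1}

{\bf Lemma C.1.} For every $0<\eta<1/6$,
$$
E\min_\omega\K(\omega)\le C\big(p^{-1/3}N^{-1/2}+n^{2\eta}N^{-3/2}\big).
$$

\noindent
{\bf Proof of Lemma C.1.} It is enough to exhibit one $\omega$ with this bound. It may depend on the unobserved marks of Lemma B.3(i), taken with $u=h$. Identify $\CC(h)$ with $[0,1]^q$.

Let $\nu_*=\lceil3/\eta\rceil+1$. For $\nu=1,\dots,\nu_*$, let $T_\nu$ consist of the days in $T$ congruent to $2\nu$ modulo $2\nu_*$. These sets are disjoint, and each has at least $n/(5\nu_*)$ elements. Integrals and $L^r$ norms on $T_\nu\times[0,1]^q$ refer to counting measure times Lebesgue measure.

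\medskip\noindent
{\bf (a) Smoothing in time and state.} Put $Q_0=P_0$ and $Q_j=P_j-P_{j-1}$. Then $\|Q_je\|_\infty\le C2^{-js}[e]$ for $j\le J$. The kernel of $Q_j$ is bounded by $C2^j$ and, for a fixed first argument, is supported on a set of measure at most $2^{1-j}$.

Let $s'=(1+s)/2$, so that $1<s'<s$. For $1\le m\le n/(20\nu_*)$, put $m_j=\lceil m2^{js'}\rceil$, and let $J_m$ be the largest $j\le J$ with $m2^{js'}\le n/(20\nu_*)$. Let $T_{\nu j}(t)$ be the $m_j$ days of $T_\nu$ nearest to $t$. Define
$$
(\Pi_{\nu,m}f)_t=\sum_{j=0}^{J_m}\frac1{m_j}\sum_{t'\in T_{\nu j}(t)}Q_jf_{t'},\qquad n_1<t\le n+1 .
$$
Finer features are thus averaged over longer periods. We have
$$
f_t-(\Pi_{\nu,m}f)_t=(f_t-P_{J_m}f_t)+\sum_{j=0}^{J_m}\frac1{m_j}\sum_{t'\in T_{\nu j}(t)}Q_j(f_t-f_{t'}).
$$
For $f\in\mathcal U$, $[f_t]\le2n$ and $[f_t-f_{t'}]\le|t-t'|\le Cm_j$. The double sum is therefore at most $C\sum_jm_j2^{-js}\le Cm$, because $s'<s$. The first term is at most $2n2^{-J_ms}$, which is at most $Cm$ if $J_m<J$. Hence
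\begin{equation}
\sup_{f\in\mathcal U}\max_t\|f_t-(\Pi_{\nu,m}f)_t\|_\infty\le C(m+n2^{-Js}).
\label{approx}
\end{equation}

At a point $\zeta=(t,x')$, the operator $\Pi_{\nu,m}$ is integration against a scalar kernel $K_{\nu,m}(\zeta,\cdot)$ on $T_\nu\times[0,1]^q$. Its $j$th term has $L^1$ norm at most $C$ and $L^2$ norm at most $C(2^j/m_j)^{1/2}$. Since $J\le C\log n$ and $s'>1$,
\begin{equation}
\|K_{\nu,m}(\zeta,\cdot)\|_{L^1}\le C\log n,\qquad \|K_{\nu,m}(\zeta,\cdot)\|_{L^2}^2\le C/m .
\label{rows}
\end{equation}

\medskip\noindent
{\bf (b) Replacing integrals by observed days.} We estimate an integral from the marked days, then estimate the error of that estimate from further days, and repeat. Put
$$m'=n^\eta/h,\qquad m''=\max(np^{-1/3},m').$$
Both are $o(n)$. Let $\Pi_1=\Pi_{1,m''}$ and $\Pi_\nu=\Pi_{\nu,m'}$ for $\nu\ge2$, with kernels $K_\nu$. Let $\Gamma$ be the second moment matrix of $(1,X^\T)^\T$ for $X$ uniform on $\mathbb B$.

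We define linear functionals $\Lambda_\nu$ of $f$. Each is a finite vector measure, with total variation $\|\Lambda_\nu\|$. Start from $\Lambda_0f=f_{n+1,i}(x)$. Given $\Lambda_{\nu-1}$, put $G_\nu=\int K_\nu(\zeta,\cdot)\,d\Lambda_{\nu-1}(\zeta)$, so that $\Lambda_{\nu-1}\Pi_\nu f=\int G_\nu^\T f$. Then set
\begin{align*}
\omega_t&=\frac{\iota_t}{c_*h}\,G_\nu(t,X_{t-1})^\T\Gamma^{-1}W_t\qquad(t\in T_\nu),\\
\Lambda_\nu f&=\int G_\nu^\T f-\sum_{t\in T_\nu}\omega_tW_t^\T f_t(X_{t-1}).
\end{align*}
All other weights are zero. These definitions telescope to
\begin{equation}
f_{n+1,i}(x)-\sum_{t\in T}\omega_tW_t^\T f_t(X_{t-1})
=\sum_{\nu=1}^{\nu_*}\Lambda_{\nu-1}(f-\Pi_\nu f)+\Lambda_{\nu_*}f .
\label{tele}
\end{equation}

Let $E_\nu$ denote expectation given the triples of Lemma B.3(i) on $T_1\cup\dots\cup T_{\nu-1}$. These determine $G_\nu$ and are independent of the triples on $T_\nu$. By the definition of $\omega_t$ and (\ref{rows}),
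\begin{equation}
E_\nu\|\Lambda_\nu\|\le C\|G_\nu\|_{L^1}\le C\log n\,\|\Lambda_{\nu-1}\|,\qquad
E_\nu\sum_{t\in T_\nu}\omega_t^2\le\frac Ch\|G_\nu\|_{L^2}^2 .
\label{mom}
\end{equation}
For $t\in T_\nu$ and any fixed bounded function $e$, the choice of $\Gamma$ gives
$$E_\nu\{\omega_tW_t^\T e(X_{t-1})\}=\int G_\nu(t,x')^\T e(x')\,dx' .$$
Thus $-G_{\nu+1}$ is the sum over $t\in T_\nu$ of the conditionally independent $L^2$-valued variables $\omega_tW_tK_{\nu+1}((t,X_{t-1}),\cdot)$, each centred at its conditional mean. By (\ref{rows}) and (\ref{mom}),
$$
E_\nu\|G_{\nu+1}\|_{L^2}^2\le\frac C{m'}E_\nu\sum_{t\in T_\nu}\omega_t^2\le Cn^{-\eta}\|G_\nu\|_{L^2}^2 .
$$
As $\|G_1\|^2_{L^2}\le C/m''$ and $\nu_*$ is fixed, we obtain
\begin{equation}
E\|G_\nu\|_{L^2}^2\le\frac{Cn^{-(\nu-1)\eta}}{m''},\qquad
E\|\omega\|^2\le\frac C{m''h},\qquad E\|\Lambda_\nu\|\le C(\log n)^\nu .
\label{decay}
\end{equation}
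The underlying space has measure at most $n$, so we also have
$$E\|\Lambda_{\nu_*}\|\le CE\|G_{\nu_*}\|_{L^1}\le C\sqrt n\,E\|G_{\nu_*}\|_{L^2}\le C/n .$$

\medskip\noindent
{\bf (c) The value of the criterion.} The first term of (\ref{tele}) has $\|\Lambda_0\|=1$, and $\|f_t\|_\infty\le2n$ on $\mathcal U$. By (\ref{approx}) and (\ref{decay}),
$$
EB(\omega)\le Cm''+C(\log n)^{\nu_*}(m'+n2^{-Js}).
$$
Use $h^s=N^{-1/2}$, $h2^{-J}\le2\delta$ and $m''h\ge Np^{-1/3}$ to get
$$
E\K(\omega)\le C\big\{p^{-1/3}N^{-1/2}+n^{2\eta}N^{-3/2}+(\log n)^{\nu_*}\delta^s\big\}.
$$
The last term is negligible if $\delta=n^{-2}$. Otherwise $s\ge2$ and $\delta^s\le C(\log n)^s(p^{-1}+n^{-s^2/(s+1)})$. Now $p^{-1}\le n^{-1/6}p^{-1/3}N^{-1/2}$ because $p\ge n$, and $s^2/(s+1)>3s/(2s+1)$ because $s\ge2$. So the last term is again absorbed by the other two. \hfill$\square$

\medskip\noindent
{\bf Proof of Theorem 1.} All conditional expectations below are bounded on the event $\mathcal H$.

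\medskip\noindent
{\bf (a) The full record.} Fix one component of $c_k$, and use the same symbols $c_k$, $F_i$ and $\hat F_i$ for the corresponding components. Let $f_t=p^{-1}\sum_{k\in A_t}c_ke_k$. Then $F_i=f_{n+1,i}(x)$, and
$$
\hat F_i^{\rm F}=\sum_{t\in T}\omega_tW_t^\T f_t(X_{t-1})+Z,\qquad
Z=\frac1p\sum_{t\in T}\sum_{k\in A_t}\omega_tc_k\epsilon_{kt}.
$$
Since $1\{k\in A_t\}c_k$ is $\F_{t-1}$-measurable, the terms of $Z$ are orthogonal. Lemma B.4 and (A2) give $E_0Z^2\le C\|\omega\|^2/p$.

Let $\mu_t(e)=e_i(x)-\sum_{t'\ge t}\omega_{t'}W_{t'}^\T e(X_{t'-1})$ and $[\mu_t]_*=\sup_{[e]\le1}|\mu_t(e)|$. Summation by parts gives
$$
f_{n+1,i}(x)-\sum_{t\in T}\omega_tW_t^\T f_t(X_{t-1})
=\mu_{n_1+1}(f_{n_1+1})+\sum_{t=n_1+2}^{n+1}\mu_t(f_t-f_{t-1}).
$$
The increments of a member of $\mathcal U$ can be chosen separately, so
$$B(\omega)=n[\mu_{n_1+1}]_*+\sum_{t=n_1+2}^{n+1}[\mu_t]_* .$$
Each $[\mu_t]_*$ is $\F_0$-measurable. By Lemma B.4, $\|c_k[e_k]\|_{(2)}\le CL_k^2h^s$. Hence $E_0[f_{n_1+1}]\le Ch^s$, and (\ref{exit}) gives
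$$
E_0[f_t-f_{t-1}]\le\frac1p\sum_kE_0\big(I_{k,t-1}|c_k|[e_k]\big)\le Ch^s/n .
$$
It follows that $E_0|\hat F^{\rm F}_i-F_i|\le C\K(\omega)$. By Lemma C.1,
\begin{equation}
\|\hat M-M\|^2=O_P(p^{-2/3}N^{-1}+N^{-3+\eta})\quad\text{for every }\eta>0 .
\label{Fbound}
\end{equation}

\medskip\noindent
{\bf (b) The survivors' record.} Take any $\delta\le u\le h$ and $m\le n/4$. On the event in Lemma B.3(ii), $\sum|\omega_t|\le C$ and $\|\omega\|^2\le C/(mu)$. The weights reproduce polynomials, so (\ref{taylor}) gives
$$\Big|\sum_t\omega_tW_t^\T e_k(X_{t-1})-e_{k,i}(x)\Big|\le CL_ku^s .$$
For the noise, multiply (\ref{stop}) by $c_k/p$ and sum over $k$. The first term is bounded in the same way as $Z$. The second involves at most $m+1$ exit days, each contributing at most $C\lambda\|\omega\|$ in mean, by (\ref{exit}), (\ref{burk}) and Lemma B.4. Therefore
\begin{equation}
E_0|\hat F_i^{\rm S}-F_i|\le C\big\{u^s+(mu)^{-1/2}(p^{-1/2}+\kappa m/n)\big\}.
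\label{Sbound}
\end{equation}
For the choice (\ref{um}), $mu\ge Kn^2u^{2s+2}\ge K$, so the event fails with probability at most $C/K$. Choose $K$ to make this as small as required. Since $p^{-1/2}\le nu^{2s+1}$, the right side of (\ref{Sbound}) is at most $Cu^s$, and $u^{2s}\le\rho_{\rm S}$.

\medskip\noindent
{\bf (c) The portfolios.} Let $\varepsilon_n=\|\hat M-M\|$. The matrix $p^{-1}\sum_{k\in A}v_k\phi_k\phi_k^\T$ has smallest eigenvalue at least $L^{-2}$ on the event in (A5). By Lemma B.4 it differs from $M$ by $O_P(h^s)$. By (a) and (b), we may therefore assume that $\|\hat M^{-1}\|\le2L^2$. From (\ref{what}),
$$
\sum_{k\in A}\hat w_k\phi_k=M\hat M^{-1}\e=\e+(M-\hat M)\hat M^{-1}\e ,
$$
so $\|\Phi^\T\hat w\|\le C\varepsilon_n$. Since $E_0\sigma_{k,n+1}^4\le L$,
$$
\hat w^\T\Sigma_0\hat w\le Cp^{-2}\sum_k\|c_k\|^2\sigma^2_{k,n+1}=O_P(1/p).
$$
Thus $V(\hat w)\le C\varepsilon_n^2+O_P(1/p)$. The weighted arithmetic--geometric mean inequality gives $p^{-2/3}N^{-1}\le p^{-1}+N^{-3}$ and $(n\sqrt p)^{-2s/(2s+1)}\le p^{-1}+n^{-2s/(s+1)}$. Part (I) follows.

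Under (B1), Lemma B.4 and (A2) give $p^{-1}\sum_k\|c_k-c_k^0\|^2=O_P(1/N)$. Hence $\|\hat M-M_0\|\le\varepsilon_n+O_P(N^{-1/2})$. Since
$$
p(\hat w_k-w_k^0)=(c_k-c_k^0)^\T\hat M^{-1}\e+(c_k^0)^\T(\hat M^{-1}-M_0^{-1})\e,
$$
we get $p\|\hat w-w^0\|^2\le C\varepsilon_n^2+O_P(1/N)$. By Lemma B.1 and $p\ge N$,
\begin{equation}
R(\hat w)\le C\varepsilon_n^2+O_P\{1/(pN)\}.
\label{transfer}
\end{equation}
Both rates in part (II) dominate $1/(pN)$, which completes the proof. \hfill$\square$

\section*{Appendix D: Proof of Theorem 2}

Both constructions start from the same model. Let $X_0,\dots,X_{n-1}$ and $X_{n+1}$ be independent and uniform on the unit ball about $x$. Let the errors be independent $N(0,1)$, and let $g_k(z)=\sin(z-z_0)$. Let $\bar a_1,\bar a_2,\dots$ cycle through $4(q+1)$ fixed points of $\mathbb R^q$, any $q+1$ of which are affinely independent. Fix a smooth function $\Psi$ supported on $[-1,1]$ with $\Psi(0)=1$. For a width $u$ and amplitudes $\xi_k$, put
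$$
a_k(z)=\bar a_k+\xi_k\Psi\{(z-z_0)/u\}(1,0,\dots,0)^\T .
$$
After the known terms are removed, an observed return is
$$
o_{kt}=\xi_kd_t+\epsilon_{kt},\qquad d_t=\Psi\{(X_{t-1}^\T\beta-z_0)/u\}X_{t,1}.
$$
Here $|d_t|\le C$ and $P(d_t\ne0)\le Cu$. The exposure of $w$ to the first factor is $\sum_kw_k(\bar a_{k,1}+\xi_k)$.

The exit rules below satisfy (A4) and, given the factors, act independently on different assets. Each asset exits with probability at most $1/4$, so $|A|\ge p/2$ with probability at least $1-e^{-p/8}$. Any set of that size contains at least $p/\{32(q+1)\}$ copies of each of some $q+1$ of the points $\bar a_k$. Consequently, for large $L$ and $n$, the model belongs to $\mathcal M$ whenever $u\le h$ and
\begin{equation}
p^{-1}\sum_k(\xi_k/u^s)^4\le4 .
\label{adm}
\end{equation}
Below, TV denotes total variation distance and KL denotes Kullback--Leibler divergence. We use Pinsker's inequality ${\rm TV}^2\le{\rm KL}/2$ and the bound ${\rm KL}\le\chi^2$.

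\bigskip\noindent
{\bf Proof of Theorem 2 (I).} Take $u=h$, and draw the $\xi_k$ independently from $N(0,1/N)$. Then (\ref{adm}) holds with probability tending to one. If there were no exits, the posterior of $\xi_k$ after day $t$ would be $N(\hat\xi_{kt},\tau_t^2)$, where
$$
\tau_t^{-2}=N+\sum_{j\le t}d_j^2,\qquad \hat\xi_{kt}=\tau_t^2\sum_{j\le t}d_jo_{kj}.
$$
For a small constant $c_0$, set
$$
m=\lfloor c_0n\max(p^{-1/3},N^{-1})\rfloor,\qquad\gamma=\lambda m,\qquad \mathcal I=\frac1N\sum_{t=n-m+1}^nd_t^2 .
$$
Then $m\to\infty$, $\gamma\to0$, $\gamma^2/N\asymp\rho_{\rm F}$ and $E\mathcal I\le Cm/n$.

We define three markets, labelled $+$, $-$ and $0$. In all three, exits occur only on days $n-m<t\le n$. A listed asset exits with probability
$$
\lambda1\{\xi_k<\hat\xi_{kt}\}\ \text{ in market }+,\qquad
\lambda1\{\xi_k>\hat\xi_{kt}\}\ \text{ in market }-,\qquad
\lambda/2\ \text{ in market }0 .
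$$
For a fixed $\xi_k$, each rule uses only past factors and the asset's own past returns. Let $P_+$, $P_-$ and $P_0$ denote probabilities averaged over the prior.

Given the full record, the $\xi_k$ are independent. In market $\pm$, survival multiplies the Gaussian posterior density of $\xi_k$ by
$$
S^\pm(\xi)=\prod_j\big[1-\lambda1\{\pm(\xi-\hat\xi_{kj})<0\}\big]\in[1-\gamma,1],
$$
where $j>n-m$ runs over the days survived so far. The posterior therefore has a density $r$ with respect to the Gaussian one, and $|r-1|\le2\gamma$.

\medskip\noindent
{\bf (a) The records of markets $+$ and $-$ have ${\rm TV}\le1/10$.} Suppose first that $p\le N^3$. Apply the chain rule for KL to the record of one asset, given the factors, comparing market $\pm$ with market $0$.

Given its observed history, the asset exits on day $t>n-m$ with probability $\lambda\{1/2+O(\gamma)\}$. Each such day contributes at most $C\lambda\gamma^2$ to the divergence.

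The ratio of the predictive densities of $o_{kt}$ is the conditional mean of $r(\xi_k)$, given the history and $o_{kt}$, in market $0$. In that market, given the history, $(\xi_k,o_{kt})$ is Gaussian with squared correlation at most $d_t^2/N$. For a Gaussian pair $(U,U')$, the inequality of Gebelein (1941) states that ${\rm var}\,E\{r(U)|U'\}\le{\rm corr}^2(U,U')\,{\rm var}\,r(U)$. So the return of day $t$ contributes at most $4\gamma^2d_t^2/N$, and it contributes nothing if $t\le n-m$.

Summing over days and assets, and averaging over the factors,
$${\rm KL}\le Cp(\gamma^3+\gamma^2E\mathcal I)\le Cp(m/n)^3\le Cc_0^3 .$$
This proves the claim for small $c_0$.

If $p>N^3$, then $P(\mathcal I>0)\le Cmh\le Cc_0\le1/10$. When $\mathcal I=0$, the last $m$ observations are pure noise, and $\hat\xi_{kt}=\hat\xi_{k,n-m}$ throughout those days. The sign of $\xi_k-\hat\xi_{k,n-m}$ is then symmetric and independent of the returns. Hence the two records have the same conditional law, and the claim again follows.

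\medskip\noindent
{\bf (b) The survivors' loadings differ between the markets.} Let $\mu_k^\pm$ be the posterior mean of $\xi_k$ for a survivor in market $\pm$. It is a function of the record, and the posterior variance is at most $2\tau_n^2$. Let $\varphi$ be the standard normal density, and put $\zeta_{kj}=(\hat\xi_{kj}-\hat\xi_{kn})/\tau_n$. Uniformly in $\xi$,
$$S^\pm(\xi)=1-\lambda\sum_{j=n-m+1}^n1\{\pm(\xi-\hat\xi_{kj})<0\}+O(\gamma^2).$$
Integrating against $N(\hat\xi_{kn},\tau_n^2)$ gives
$$
\mu_k^\pm=\hat\xi_{kn}\pm\tau_n\lambda\sum_{j=n-m+1}^n\varphi(\zeta_{kj})+O(\tau_n\gamma^2).
$$
Therefore
\begin{equation}
\mu_k^+-\mu_k^-=\Delta(1+\chi_k),\qquad \Delta=2\varphi(0)\gamma\tau_n,\qquad
|\chi_k|\le C\Big(\gamma+\frac1m\sum_j|\zeta_{kj}|\Big).
\label{shift}
\end{equation}
The complete returns, observed or not, have the same law in all three markets, and $E(\zeta_{kj}^2|\F_0)=(\tau_j^2-\tau_n^2)/\tau_n^2\le\mathcal I$. Hence
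\begin{equation}
E\sum_{k\in A}\chi_k^2\le Cp(\gamma^2+m/n)=o(p).
\label{chi}
\end{equation}
When $\mathcal I=0$, the posterior of $\xi_k-\hat\xi_{kn}$ is the same for all survivors. In that case $\chi_k$ does not depend on $k$ and is $O(\gamma)$.

\medskip\noindent
{\bf (c) No portfolio hedges both markets.} Choose $C_1$ so that the event $\mathcal D=\{\tau_n^{-2}\le C_1N\}$ has probability at least $0.99$. On $\mathcal D$ we have $\Delta^2\ge c\rho_{\rm F}$.

Suppose that $P_\pm\{R(w)<c_2\rho_{\rm F}\}\ge2/3$ for both signs, with $c_2$ small. Apart from an event of probability $o(1)$, Lemma B.1 shows that $R(w)<c_2\rho_{\rm F}$ and $\mathcal D$ together imply
$$
\Big|\sum_kw_k(\bar a_{k,1}+\xi_k)\Big|\le\Delta/8,\qquad \|w\|^2\le V(w)\le H:=L^2/p+\rho_{\rm F}.
$$
Put $U_\pm=\sum_kw_k(\bar a_{k,1}+\mu_k^\pm)$. In market $\pm$, given a record with $\|w\|^2\le H$, the exposure differs from $U_\pm$ by more than $\Delta/8$ with probability at most
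$$
128\,\tau_n^2H/\Delta^2\le CH/\gamma^2\le C(p^{-1/3}+N^{-1})\to0 .
$$
So the events $\mathcal G_\pm=\mathcal D\cap\{|U_\pm|\le\Delta/4,\ \|w\|^2\le H\}$, which depend only on the record, satisfy $P_\pm(\mathcal G_\pm)\ge2/3-0.01-o(1)$. By (a), $P_+(\mathcal G_+\cap\mathcal G_-)\ge1/5$ for large $n$.

On $\mathcal G_+\cap\mathcal G_-$, (\ref{shift}) and $\sum_kw_k=1$ give $\sum_kw_k\chi_k\le-1/2$. If $p\le N^3$, then $H\le C/p$, so this forces $\sum_{k\in A}\chi_k^2\ge cp$. That has probability $o(1)$ by (\ref{chi}). If $p>N^3$, it forces $\mathcal I>0$, which has probability at most $1/10$. Either way we have a contradiction.

Thus $P_\pm\{R(w)\ge c_2\rho_{\rm F}\}>1/3$ for one of the signs. Some vector $(\xi_k)$ satisfying (\ref{adm}) then gives probability at least $1/4$. \hfill$\square$

\bigskip\noindent
{\bf Proof of Theorem 2 (II).} Take $u$ as in (\ref{um}), so that $u^{2s}\asymp\rho_{\rm S}$ and $nu^{2s+1}\le n^{-1/2}$. Put
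$$m=\lfloor c_0n^2u^{2s+1}\rfloor,\qquad\Delta=c_1u^s,$$
where first $c_0$ and then $c_1$ are chosen small. In market $\pm$, set $\xi_k=\pm\Delta$ for every $k$. Define
$$
Z_{kt}=2\Delta\sum_{j\le\min(t,\,n-m)}\frac{d_jo_{kj}}{n+1-j}.
$$
In market $\pm$, a listed asset exits on day $t$ with probability $1-\exp\{-\max(\pm Z_{kt},0)\}$, as long as
\begin{equation}
\Delta^2\sum_{j\le\min(t,\,n-m)}\frac{d_j^2}{(n+1-j)^2}\le\frac{\lambda^2}8
\qquad\text{and}\qquad
\Delta^2\sum_{j\le\min(t,\,n-m)}\frac{d_j^2}{n+1-j}\le\frac\lambda4 .
\label{budget}
\end{equation}
Once (\ref{budget}) fails there are no further exits. Under (\ref{budget}), $Z_{kt}$ has conditional variance at most $\lambda^2/2$ and conditional mean at most $\lambda/2$ in absolute value. So (A4) holds. By Markov's inequality, (\ref{budget}) fails on some day with probability at most
$$
C(n^2\Delta^2u/m+n\Delta^2u\log n)\le Cc_1^2/c_0+o(1)\le1/8 .
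$$

Fix factors for which (\ref{budget}) always holds. The ratio of the two survival probabilities of a given history is
$$
\exp\Big(-\sum_{t=1}^nZ_{kt}\Big)=\exp\Big(-2\Delta\sum_{j\le n-m}d_jo_{kj}\Big).
$$
This is exactly the reciprocal of the likelihood ratio of its first $n-m$ observations.

Modify both markets by giving the last $m$ observations mean zero. A survivor's history then has the same sub-probability density in the two modified markets. Their total exit probabilities therefore agree as well, and the survivors' records have identical laws.

Each modification costs at most $p\mathcal I/2$ in KL, where now $\mathcal I=\Delta^2\sum_{t>n-m}d_t^2$. Hence the original records satisfy
$${\rm TV}\le1/8+E\min\{1,(p\mathcal I)^{1/2}\}.$$
If $u=(n\sqrt p)^{-1/(2s+1)}$, then $pE\mathcal I\le Cp\Delta^2mu\le Cc_0c_1^2$. If $u=n^{-1/(s+1)}$, then $P(\mathcal I>0)\le Cmu\le Cc_0$. In both cases ${\rm TV}\le1/4$.

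The exposure in market $\pm$ is $U\pm\Delta$, where $U=\sum_kw_k\bar a_{k,1}$ depends only on the record. Since $P_+(U\ge0)+P_-(U<0)\ge3/4$, in one of the markets the exposure has absolute value at least $\Delta$ with probability at least $3/8$. Finally $p^{-2}=o(\Delta^2)$, so Lemma B.1 gives $R(w)\ge c\rho_{\rm S}$ with probability at least $3/8-1/n\ge1/4$. \hfill$\square$

\section*{References}
\begin{description}
\item Brown, S. J., Goetzmann, W., Ibbotson, R. G. and Ross, S. A. (1992). Survivorship bias in performance studies. {\it Rev. Financ. Stud.}, {\bf 5}, 553--580.
\item Burkholder, D. L. (1973). Distribution function inequalities for martingales. {\it Ann. Probab.}, {\bf 1}, 19--42.
\item Carhart, M. M., Carpenter, J. N., Lynch, A. W. and Musto, D. K. (2002). Mutual fund survivorship. {\it Rev. Financ. Stud.}, {\bf 15}, 1439--1463.
\item Chang, J., Ding, Y., Shi, Z. and Zhang, B. (2026). Zero variance portfolio. arXiv:2602.19462.
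\item Czarnowske, D. and Stammann, A. (2026). Inference for fixed effects estimators when panels are unbalanced. arXiv:2607.10246.
\item Ding, Y., Li, Y. and Zheng, X. (2021). High dimensional minimum variance portfolio estimation under statistical factor models. {\it J. Econometrics}, {\bf 222}, 502--515.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. {\it Ann. Statist.}, {\bf 22}, 238--270.
\item Fan, J., Fan, Y. and Lv, J. (2008). High dimensional covariance matrix estimation using a factor model. {\it J. Econometrics}, {\bf 147}, 186--197.
\item Fan, Q., Wu, R., Yang, Y. and Zhong, W. (2024). Time-varying minimum variance portfolio. {\it J. Econometrics}, {\bf 239}, 105339.
\item Gagliardini, P., Ossola, E. and Scaillet, O. (2016). Time-varying risk premium in large cross-sectional equity data sets. {\it Econometrica}, {\bf 84}, 985--1046.
\item Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. {\it Z. Angew. Math. Mech.}, {\bf 21}, 364--379.
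\item Goldberg, L., Papanicolaou, A. and Shkolnik, A. (2022). The dispersion bias. {\it SIAM J. Financial Math.}, {\bf 13}, 521--550.
\item Guo, S., Box, J. and Zhang, W. (2017). A dynamic structure for high dimensional covariance matrices and its application in portfolio allocation. {\it J. Amer. Statist. Assoc.}, {\bf 112}, 235--253. arXiv:1506.01407.
\item Gurdogan, H. and Shkolnik, A. (2024). The quadratic optimization bias of large covariance matrices. arXiv:2410.03053.
\item Halton, J. H. (1962). Sequential Monte Carlo. {\it Proc. Cambridge Philos. Soc.}, {\bf 58}, 57--78.
\item Hausman, J. A. and Wise, D. A. (1979). Attrition bias in experimental and panel data: the Gary income maintenance experiment. {\it Econometrica}, {\bf 47}, 455--473.
\item Jegadeesh, N., Noh, J., Pukthuanthong, K., Roll, R. and Wang, J. (2019). Empirical tests of asset pricing models with individual assets: resolving the errors-in-variables bias in risk premium estimation. {\it J. Financ. Econ.}, {\bf 133}, 273--298.
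\item Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. {\it Uspekhi Mat. Nauk}, {\bf 14}(2), 3--86.
\item Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.
\item Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. {\it Z. Wahrsch. Verw. Gebiete}, {\bf 43}, 309--318.
\item Shumway, T. (1997). The delisting bias in CRSP data. {\it J. Finance}, {\bf 52}, 327--340.
\item Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. {\it Dokl. Akad. Nauk SSSR}, {\bf 148}, 1042--1045.
\end{description}

\end{document}
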